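# The Computational Threshold for Connected Subspace Cluster Detection on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected subspace cluster in a multi-attributed network is a connected set of nodes whose values are elevated on an unknown subset of the attributes. How strong must it be for a polynomial-time algorithm to detect it? We answer this for **every** network, up to subpolynomial factors, assuming the hypergraph planted clique conjecture for the lower bound.

Suppose the mean is raised by $\mu$ on $k$ connected nodes of a graph $G$ and on $s$ of $p$ attributes. The threshold is $\mu^{-2}\approx\Lambda(G,k)(1+s^2/p)$, where $\Lambda(G,k)$ measures the unavoidable overlap of two random connected sets. We attain it with a deterministic algorithm, `Dict-Scan`. The lower bound rests on an embedding theorem: wherever this algorithm fails, the network admits a linear map of small norm that turns hidden cliques into hidden connected sets.

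Consequently, searching for nodes and attributes jointly gives efficient tests no polynomial advantage, on any network, over examining each attribute and the sum of all attributes. On the square grid, the connectivity constraint gives no polynomial advantage either.

## 1 Introduction

Surveillance, transport and gene networks carry many measurements at each node. An event such as a disease outbreak raises a few of these measurements on a connected group of nodes. Chen, Zhou, Alim and Zhao [1] study such *connected subspace clusters* and argue that their nodes and attributes must be sought together. They ask for a general method with a good tradeoff between tractability and quality, and propose `SG-Pursuit`. We determine the weakest cluster that any polynomial-time method can detect.

Earlier work falls into three groups. **Optimization methods** [1, 2] use approximate projections onto graph-structured supports and prove convergence under restricted curvature conditions. **Detection theory for one attribute** gives minimax rates on lattices and trees [3, 4], bounds for general set families [5], and convex relaxations of the scan statistic [6, 7]. **Submatrix detection** is the case of many attributes and no network. Its statistical limits are known [8, 9], and Ma and Wu [10] found its computational limit for square matrices under the planted clique conjecture. Wang, Lou and Pananjady [11] gave a related reduction for path-sparse PCA on complete layered graphs.

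These results have two limitations.

1. **No benchmark for a given network.** They do not say how much a given topology helps an efficient algorithm when the relevant attributes are unknown.
2. **Reductions need special graphs.** A reduction must plant a connected set without knowing where the hidden clique lies. This is automatic in a complete graph. In a general network, the possible positions of one part of the set depend on all the other parts.

This paper removes both limitations. Its contributions are as follows.

- **An algorithm for every network.** `Dict-Scan` computes polynomially many linear statistics from the graph alone and scans them.
- **An embedding theorem.** Every graph admits a linear map from product sets to connected sets whose norm matches the performance of `Dict-Scan` (Theorem 2.3). This result is unconditional.
- **The computational threshold.** Theorem 2.5 gives matching bounds for every network, and also allows a second graph on the attributes. To our knowledge, no such characterization was known, even for the grid.

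Section 2 presents the method and the main theorems. Section 3 gives applications, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Method `Dict-Scan`

### 2.1 Problem Formulation

Let $G$ be a known graph on a set $V$ of $n$ nodes, and let $\mathbb M(G,k)$ be its family of connected $k$-node sets. The $p$ attributes are the nodes of a second known graph $H$. The complete graph $H=K_p$ gives the plain sparsity constraint of [1]. We assume that $\mathbb M(G,k)$ and $\mathbb M(H,s)$ are nonempty, and write $M=np$.

We observe $W=\Theta+Z\in\mathbb R^{n\times p}$, where $Z$ has independent $\mathcal N(0,1)$ entries.

- Under the null, $\Theta=0$.
- Under the alternative, there are connected sets $S$ in $G$ and $R$ in $H$, with $|S|\ge k$ and $|R|\ge s$, such that $\Theta_{ij}\ge\mu$ on $S\times R$ and $\Theta_{ij}=0$ elsewhere.

This is the elevated-mean model of [1], with the parameter space written as in [10]. The *risk* of a test is its false alarm probability plus its largest miss probability. Real numbers are handled to polynomial precision as in [10], and we suppress rounding errors.

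The threshold will be expressed through the *overlap*
$$\Lambda(G,k)=\min_{\pi}\big(\mathbb E\,|S\cap S'|^{L}\big)^{1/L},\qquad L=\lceil\log_2 2n\rceil .$$
Here $\pi$ ranges over distributions on $\mathbb M(G,k)$, and $S,S'$ are independent draws from $\pi$. Clearly $\Lambda(G,k)\le k$.

The lower bound uses the following conjecture [12, 13]. We take its nonuniform form, because the reduction must be given the arbitrary graphs $G$ and $H$.

**Conjecture 2.1 (hypergraph planted clique).** Fix $d\ge3$ and $\delta\in(0,1/2)$. Consider testing a random $d$-uniform hypergraph on $N$ vertices, with edge probability $1/2$, against the same hypergraph with a clique planted on $\lfloor N^{1/2-\delta}\rfloor$ uniformly random vertices. For every randomized polynomial-time test with polynomial advice, the sum of the two error probabilities has limit inferior greater than $1/2$.

Throughout, $\eta\in(0,1)$ is an accuracy parameter, $b=3(2n)^\eta$, and $C$ denotes constants that depend only on $\eta$. Inequalities between vectors are coordinatewise.

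### 2.2 Decomposing Connected Sets

We describe connected sets using *states*, each of which has a *rank*. The states of rank 0 are the nodes, and node $v$ *derives* the coordinate vector $e_v$. A state of positive rank has a set of *rules*. A rule is a list, possibly empty, of states of lower rank. The state derives every vector obtained by choosing a rule and adding one vector derived from each listed state.

**Lemma 2.2.** There is a system of polynomially many states, with ranks at most $h=\lceil6/\eta\rceil+1$ and rules of length at most $b$, including a *root* $\rho_v$ for each $v\in V$, such that:

- **(D1)** All vectors derived from a state have the same $\ell_1$ norm, called its *mass*. Masses are at most $k$, and roots have mass $k$.
- **(D2)** Every vector derived from $\rho_v$ has connected support containing $v$.
- **(D3)** For each $S\in\mathbb M(G,k)$, some root derives $\mathbf 1_S$.
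- **(D4)** Given weights in $[0,\infty]$ on the states, a rule of least total weight for a given state can be found in polynomial time.

*Proof.* Let $t_0=2\lceil\log_{3/2}k\rceil+1$. Besides nodes and roots, the states are triples $(X,\ell,t)$ with $X\subseteq V$, $1\le|X|\le4$, $0\le\ell<k$ and $1\le t\le t_0$. A triple admits two kinds of step.

- If $\ell=0$ and $X$ is connected, it may be deleted.
- If $t\ge2$, choose $v,X_1,X_2$ with $X_1\cup X_2=X\cup\{v\}$ and $v\in X_1\cap X_2$. Replace the triple by $(X_1,\ell_1,t-1)$, $(X_2,\ell_2,t-1)$ and, if $v\notin X$, the node $v$. We require $\ell_1+\ell_2+\mathbf 1\{v\notin X\}=\ell$.

Give the triple rank $\lceil t/d_0\rceil<h$, where $d_0=\lceil\eta\log_3 2n\rceil$. Its rules are the lists obtained by applying steps to triples of that rank until none is left. They have length at most $3^{d_0}\le b$, and dynamic programming over $t$ gives (D4). The root $\rho_v$ has rank $h$ and the single rule $\big(v,(\{v\},k-1,t_0)\big)$.

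By induction on $t$, if $(X,\ell,t)$ derives $x$, then $\|x\|_1=\ell$ and $X\cup\operatorname{supp}(x)$ is connected. This gives (D1) and (D2).

For (D3), recall the centroid split. Given a tree and a set $Y$ of its nodes, the tree is the union of two subtrees that share exactly one node $v$, each containing at most $2|Y|/3$ nodes of $Y\setminus\{v\}$. Start with a spanning tree of $S$ and a singleton $X\subseteq S$. At each split, let $X_i$ consist of $v$ and the nodes of $X$ in the $i$-th subtree, and let $\ell_i$ count the other nodes of that subtree.

Suppose $|X|\le3$. A split with $Y$ equal to the nodes outside $X$ gives $|X_i|\le4$ and $\ell_i\le2\ell/3$. A further split with $Y=X_i$ restores the bound 3. After $t_0-1$ such levels every triple has $\ell=0$ and connected $X$, so it can be deleted. Each node of $S$ has been listed exactly once. ∎

A derived vector may count a node several times. The algorithm will control these repetitions.

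A *plan* is a randomized way to derive a vector from a state. The plan for a node $v$ is $v$ itself, with *mean* $m_v=e_v$. A plan $\xi$ for any other state is a uniform distribution on a list of *options*. An option is a rule of that state together with a plan for each listed state. The mean $m_\xi$ is the average, over options, of the sum of the means in the option.

### 2.3 Algorithm Details

A *dictionary* is a finite set $\mathcal D$ of nonnegative unit vectors in $\mathbb R^V$. Its *margin* is
$$\lambda(\mathcal D)=\min_{S\in\mathbb M(G,k)}\ \max_{a\in\mathcal D}\ \langle a,\mathbf 1_S\rangle^2 .$$

The algorithm tries to hide a connected set by building a plan in which every part has a mean of small norm. It records each direction in which its attempts accumulate, and these directions form the dictionary.

**Algorithm 1: `Build`$(\alpha,c)$ at scale $\nu\ge1$.** The input is a state $\alpha$ and a vector $c$ of positive integer costs. Put $\tau=2n^2$.

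1. If $\alpha$ is a node, return it. Otherwise put $\beta=8^{\operatorname{rank}(\alpha)}/2$.
2. For $g=1,2,4,\dots$ up to $2\|c\|_1$, set $z=0$ and run the following rounds for $t=0,\dots,\tau-1$.
   - Put $a=z/\|z\|_2$ and $q=(z-t\beta\mathbf 1)_+/\|(z-t\beta\mathbf 1)_+\|_1$, with $0/0=0$. If $a\ne0$, add $a$ to the dictionary.
   - Put $c'=\mathbf 1+\lfloor n(c/g+a/\sqrt\nu+q)\rfloor$.
   - Call `Build`$(\alpha',c')$ for every state $\alpha'$ of lower rank. Give $\alpha'$ weight $\langle c',m_\xi\rangle$ if the call returns $\xi$, and weight $\infty$ if it fails.
   - If $\alpha$ has no rule of weight at most $\beta n$, move to the next $g$. Otherwise record such a rule, with its plans, as an option. Add the sum $y$ of their means to $z$.

   If all $\tau$ rounds are completed, return the plan made of these $\tau$ options.
3. If no $g$ succeeds, fail.

**Algorithm 2: `Dict-Scan`.**

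1. Start with $\mathcal D_G=\{e_v:v\in V\}$. Enlarge it by running `Build`$(\rho_v,\mathbf 1)$ for every $v$ and every scale $\nu=1,2,4,\dots$ below $2k$.
2. Compute $\mathcal D_H$ from $(H,s)$ in the same way.
3. Reject the null if $a^{\top}Wa'>2\sqrt{\ln(M|\mathcal D_G||\mathcal D_H|)}$ for some $a\in\mathcal D_G$ and $a'\in\mathcal D_H$.

The recursion has depth at most $h$, and $\|c'\|_\infty\le4n\|c\|_\infty$. So the time spent on $G$, the number of calls and $|\mathcal D_G|$ are all at most $(2n)^C$. Write $\lambda_G=\lambda(\mathcal D_G)\in[1,k]$, and define $\lambda_H$ likewise.

### 2.4 Theoretical Analysis

Call a nonnegative integer vector $u$ indexed by $[K]\times[B]$ *covering* if for each $i\in[K]$ there is a $\sigma\in[B]$ with $u(i,\sigma)>0$.

**Theorem 2.3 (embedding).** There are integers $J\ge2$, $C_0$ and $B_0$, depending only on $\eta$, with the following property. Take any $G$ and $k$, any integer $B\ge\max(b,B_0)$, and put $K=C_0B$ and $\Omega=[K]\times[B]$. Then there is a nonnegative matrix $A\in\mathbb R^{V\times\Omega^J}$ such that:

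1. Its operator norm satisfies $\|A\|^2\le B^{13}\lambda_G$.
2. For all covering $u_1,\dots,u_J$, the vector $A(u_1\otimes\dots\otimes u_J)$ has connected support of size at least $k$, and its nonzero entries are at least 1.

*Proof.* See Appendix A. ∎

The exponent 13 does not depend on $\eta$, so the loss can be made an arbitrarily small power of $n$.

Below we use the bound
$$(\mathbb E\,O^L)^{1/L}\le2\,\mathbb E O+L\tag{1}$$
for binomial or hypergeometric $O$. It follows from $\mathbb Ee^{O}\le e^{2\mathbb EO}$ [14], which gives $\mathbb P(O>2\mathbb EO+t)\le e^{-t}$.

**Theorem 2.4 (margin equals overlap).** Every dictionary satisfies $\lambda(\mathcal D)\le|\mathcal D|^{2/L}\Lambda(G,k)$. Moreover,
$$C^{-1}\lambda_G\le\Lambda(G,k)\le Cn^{14\eta}\lambda_G .$$

*Proof.* Fix $\pi$. For some $a\in\mathcal D$, the event $E=\{\langle a,\mathbf 1_S\rangle^2\ge\lambda(\mathcal D)\}$ has probability at least $1/|\mathcal D|$. Given that $S$ and $S'$ both satisfy $E$, their expected overlap is $\|\mathbb E[\mathbf 1_S\mid E]\|_2^2\ge\lambda(\mathcal D)$. Jensen's inequality gives $\mathbb E|S\cap S'|^L\ge|\mathcal D|^{-2}\lambda(\mathcal D)^L$. This proves the first claim. The left inequality follows because $|\mathcal D_G|\le(2n)^C$.

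For the right inequality, apply Theorem 2.3 with the least admissible $B$, so that $B\le Cn^\eta$. For each $j$ and $i$, independently, put a single 1 in a uniformly random position of $u_j(i,\cdot)$. Let $u=u_1\otimes\dots\otimes u_J$ and $x=Au$, and let $S$ be a connected $k$-subset of $\operatorname{supp}(x)$. Then $\mathbf 1_S\le x$. Writing primes for independent copies,
$$\mathbb E|S\cap S'|^L\le\mathbb E\langle x,x'\rangle^L=\|A^{\otimes L}\,\mathbb Eu^{\otimes L}\|_2^2\le\|A\|^{2L}\prod_{j=1}^J\mathbb E\langle u_j,u_j'\rangle^L .$$
Each $\langle u_j,u'_j\rangle$ is binomial with mean $C_0$. By (1), $\Lambda(G,k)\le B^{13}\lambda_G(2C_0+L)^J\le Cn^{14\eta}\lambda_G$. ∎

**Theorem 2.5 (computational threshold).** Fix $\epsilon\in(0,1)$ and any sequence of instances $(G,H,k,s,\mu)$ with $M\to\infty$.

- **(a)** If $\mu^2\Lambda(G,k)\Lambda(H,s)\ge M^{\epsilon}$, then `Dict-Scan` with $\eta=\epsilon/30$ runs in polynomial time and its risk tends to 0.
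- **(b)** If $\mu^2\Lambda(G,k)\Lambda(H,s)\le M^{-\epsilon}$ and Conjecture 2.1 holds, then the risk of every randomized polynomial-time test has limit inferior greater than $1/2$. This holds even if the test receives polynomial advice depending on the instance.

*Proof.* Put $\eta=\epsilon/30$.

**(a)** Under the null each $a^\top Wa'$ is standard normal, so the false alarm probability is at most $M^{-2}$. Under the alternative, $S$ and $R$ contain connected subsets of sizes exactly $k$ and $s$. By nonnegativity and Theorem 2.4, some pair satisfies
$$(a^\top\Theta a')^2\ge\mu^2\lambda_G\lambda_H\ge C^{-1}M^{\epsilon/2}.$$
The rejection threshold is at most $C\sqrt{\ln M}$, so the miss probability tends to 0 uniformly.

**(b)** Put $B=\lceil3(2M)^\eta\rceil$. For large $M$, Theorem 2.3 gives matrices $A_G$ and $A_H$ with the same $J$ and $\Omega$. Set
$$d=2J,\qquad r=\lceil B^{1/d}\rceil,\qquad N=dKBr,\qquad\delta=1/(10d).$$
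Then $M$ is polynomial in $N$. We transform an instance of Conjecture 2.1 in three steps.

*Step 1: partition.* Split the $N$ vertices into $d$ parts, each identified with $\Omega\times[r]$. Keep the adjacency tensor of hyperedges with one vertex in each part. In the planted case, let $U_j$ be the set of clique vertices in part $j$. Given these sets, the tensor equals 1 on $U_1\times\dots\times U_d$ and has independent fair bits elsewhere.

Let $\Pi:\mathbb R^{\Omega\times[r]}\to\mathbb R^\Omega$ sum over the last coordinate, so $\|\Pi\|^2=r$. Put $u_j=\Pi\mathbf 1_{U_j}$. Since $N\ge B^{2+1/d}$, the clique size $k_0$ is at least $B^{1+1/(5d)}$ for large $M$. Each pair $(j,i)\in[d]\times[K]$ corresponds to a fraction $1/(dK)$ of the vertices. Hence all $u_j$ are covering, except with probability $dKe^{-k_0/(dK)}=o(1)$.

*Step 2: make the noise Gaussian.* Let $\varphi$ be the standard normal density and $\mu_0=1/\ln N$. The function $\min\{\varphi(\cdot-\mu_0),\tfrac32\varphi\}$ has integral $1-N^{-\omega(1)}$. Normalize it to a density $\varphi_1$. For large $N$ we have $\varphi_1\le2\varphi$, so $\varphi_0=2\varphi-\varphi_1$ is also a density.

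Replace each bit $i$ by an independent draw from $\varphi_i$, using rejection sampling. A fair bit becomes $\mathcal N(0,1)$, and $\varphi_1$ is within $N^{-\omega(1)}$ of $\mathcal N(\mu_0,1)$ in total variation. Up to total variation $o(1)$, the resulting tensor $Y$ is therefore standard Gaussian noise, plus $\mu_0\mathbf 1_{U_1}\otimes\dots\otimes\mathbf 1_{U_d}$ in the planted case.

*Step 3: embed.* Put $\gamma^2=r^dB^{26}\lambda_G\lambda_H$ and
$$\mathcal L=\gamma^{-1}(A_G\Pi^{\otimes J})\otimes(A_H\Pi^{\otimes J}).$$
Then $\|\mathcal L\|\le1$. Output $W=\mathcal LY+(I-\mathcal L\mathcal L^\top)^{1/2}Z'$, where $Z'$ is fresh standard Gaussian noise. The noise in $W$ is standard Gaussian. Its mean is zero in the null case. In the planted case the mean is $(\mu_0/\gamma)xy^\top$, where
$$x=A_G(u_1\otimes\dots\otimes u_J),\qquad y=A_H(u_{J+1}\otimes\dots\otimes u_d).$$

Since $r^d\le2^dB$, Theorem 2.4 gives
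$$\gamma^2\le CM^{27\eta}\Lambda(G,k)\Lambda(H,s)\le CM^{-\epsilon/10}\mu^{-2}.$$
Thus $\mu_0/\gamma\ge\mu$ for large $M$. By Theorem 2.3, the mean belongs to the alternative whenever all $u_j$ are covering.

A test with risk $\varrho$ therefore yields a test for the hypergraph problem with total error at most $\varrho+o(1)$. The instance, the matrices and the test's own advice are supplied as advice. If $\liminf\varrho\le1/2$, a subsequence with distinct values of $N$ contradicts Conjecture 2.1. ∎

**Remark (connections to existing methods).** Overlaps of two random sets drive second-moment lower bounds [3, 5], and their moments of logarithmic order drive low-degree predictions of hardness [15]. The duality between one linear statistic and expected overlap is that of discrete modulus [16]. The rounds of `Build` are a form of Blackwell approachability [17]. Its bounded-depth recursion and the random refinements in Appendix A are in the spirit of Steiner tree algorithms [18, 19]. Step 2 above follows [10], and the noise completion in Step 3 follows [20]. The main new ingredient is Theorem 2.3.

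## 3 Example Applications

**Theorem 3.1.** The overlap has the following values.

- **(a)** For the complete graph, $C^{-1}(1+s^2/p)\le\Lambda(K_p,s)\le2s^2/p+\lceil\log_22p\rceil$.
- **(b)** For the $w\times\ell$ grid with $w\le\ell$ and $n=w\ell$,
$$C^{-1}\Big(1+\frac kw+\frac{k^2}n\Big)\le\Lambda(G,k)\le Cn^{2\eta}\Big(1+\frac kw+\frac{k^2}n\Big).$$

*Proof.* See Appendix B. ∎

For $G=H=K_n$ and $k=s$, Theorem 2.5 gives the threshold $\mu\approx\min(1,n/k^2)$ of [10]. For the rest of this section take $H=K_p$, as in [1], and assume Conjecture 2.1.

**Joint search.** On every network the polynomial-time threshold is
$$\mu^{-2}=M^{o(1)}\,\Lambda(G,k)\,(1+s^2/p).$$
The dictionary $\{e_1,\dots,e_p,\mathbf 1/\sqrt p\}$ has margin $\max(1,s^2/p)$, so it can replace $\mathcal D_H$. It therefore suffices to scan the network once for each attribute and once for the sum of all attributes. No efficient joint search, including `SG-Pursuit` with any score function, improves on this by a polynomial factor.

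Joint search does help when time is unlimited. There are at most $M^{\max(k,s)}$ candidate blocks of size $k\times s$, and a planted block has standardized sum of mean at least $\mu\sqrt{ks}$. Exhaustive search thus succeeds once $\mu^2\min(k,s)$ exceeds a constant multiple of $\ln M$.

**Grids.** On the square grid, $k/w\le1+k^2/n$. A planar network of degree four therefore has the same computational threshold as the complete graph, up to subpolynomial factors. If also $k\le\sqrt n$ and $s\le\sqrt p$, efficient tests need $\mu\ge M^{-o(1)}$, while exhaustive search needs only $\mu^2\approx1/\min(k,s)$. Connectivity helps on narrow grids, through the term $k/w$.

**Corollary 3.2 (attribute selection).** Suppose $M^{\zeta}\le s\le\sqrt p$ for a fixed $\zeta>0$. If $\mu^2\Lambda(G,k)\ge M^\epsilon$, then $R$ can be recovered exactly in polynomial time, with probability tending to 1 uniformly over the alternative. If $\mu^2\Lambda(G,k)\le M^{-\epsilon}$, this is impossible under Conjecture 2.1.

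*Proof.* For the first claim, select attribute $j$ when $\max_{a\in\mathcal D_G}a^\top We_j$ exceeds the threshold of Algorithm 2. The calculation in Theorem 2.5(a) and a union bound over $j$ apply.

For the second, raising $\mu$ only shrinks the alternative. So we may assume $\mu^2\Lambda(G,k)=M^{-\epsilon}$ with $\epsilon<\zeta/2$. From data at level $\sqrt2\mu$, form the independent copies $(W\pm Z')/\sqrt2$ at level $\mu$. Estimate $\hat R$ from the first, replacing an empty estimate by a singleton. Scan the second over $\mathcal D_G\times\{\mathbf 1_{\hat R}/|\hat R|^{1/2}\}$.

Independence controls false alarms. If $\hat R=R$, some statistic has squared mean at least $\mu^2\lambda_Gs\ge M^{\zeta/4}$, for small $\eta$ and large $M$. The risk then tends to 0, contradicting Theorem 2.5(b). ∎

## 4 Conclusions

Under the hypergraph planted clique conjecture, one number per graph determines how much connectivity helps an efficient test, and the numbers for nodes and attributes multiply. The characterization is sharp at the level of exponents. The degree of the running time of `Dict-Scan` grows as $\epsilon$ decreases, and it remains open whether nearly-linear time suffices. We also leave open the threshold for locating $S$, and hardness when all elevated means must be equal.

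## A Proof of Theorem 2.3

Write $\lambda=\lambda_G$. Lemma A.1 below gives a plan $\xi_0$ for some root $\rho_v$. Let $\Xi$ consist of $\xi_0$ and all plans nested in it. Delete plans of mass zero from $\Xi$ and from all options, which changes no mean or derived vector. The lemma then gives
$$|\Xi|\le(2n)^C,\qquad 1/n\le\|m_\xi\|_2^2\le C\lambda,\qquad\|m_\xi\|_\infty\le C\quad(\xi\in\Xi),\tag{2}$$
where the lower bound holds because $\|m_\xi\|_1\ge1$.

For a multiset $P$ of plans, put $m(P)=\sum_{\xi\in P}m_\xi$. A *refinement* of $P$ is obtained by repeatedly replacing a non-node plan by the plans in one of its options.

The construction repeatedly divides the current plans into $K$ packets and prepares $B$ alternative refinements of each packet. A plan is refined only when it correlates strongly with the rest of the construction. This keeps the row sums of the relevant Gram matrices bounded, without losing a factor at each stage.

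**Parameters.** Put
$$\Gamma=2^{h+1},\quad K=20\Gamma B,\quad J_0=\lceil12+2/\eta\rceil,\quad J=h(J_0+1),$$
$$\kappa=B^4\lambda,\quad\theta=B^{11}\lambda,\quad T=2\Gamma\theta .$$
We take $B_0$ large enough to absorb constants. Note that $b\le B$ and $\lambda\le n\le B^{1/\eta}$. Until the last paragraph, assume $k>B\lambda$.

**Invariants.** At stage $j=0,\dots,J$, each word $\omega\in\Omega^j$ holds a multiset $Q_\omega$ of plans. Define
$$z_j=\sum_{\omega\in\Omega^j}m(Q_\omega),\qquad \mathrm{wt}_j(\xi)=\langle m_\xi,z_j\rangle+\kappa,$$
and extend $\mathrm{wt}_j$ additively to multisets. We maintain, for every $\omega\in\Omega^j$:

- **(I1)** $\mathrm{wt}_j(Q_\omega)\le KT/2$.
- **(I2)** $\mathrm{wt}_j(\xi)\le T$ for every non-node $\xi\in Q_\omega$.

The empty word holds $B^5$ copies of $\xi_0$. Their total weight is at most $CB^{10}\lambda\le T$, so both invariants hold at stage 0.

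**From stage $j$ to stage $j+1$.** Let $f_\omega$ be the sum of the means of the nodes in $Q_\omega$. Divide the other members into $K$ possibly empty packets $P_{\omega,i}$, each of weight at most $T$. To do so, start from singletons and merge two packets whenever their total weight is at most $T$. If $K'\ge2$ packets remain, their total weight exceeds $K'T/2$, so $K'<K$ by (I1).

Call $\xi$ *light* at this stage if $\langle m_\xi,Bz_j\rangle\le\theta$. For each $(i,\sigma)\in\Omega$, let $Q_{\omega(i,\sigma)}$ be the random refinement of $P_{\omega,i}$ given by Lemma A.2 with $z=Bz_j$. All these refinements are independent.

A *selection* $\psi$ is a sequence of maps $\psi_1,\dots,\psi_J:[K]\to[B]$. A word $((i_1,\sigma_1),\dots,(i_j,\sigma_j))$ is *active* for $\psi$ if $\sigma_l=\psi_l(i_l)$ for all $l\le j$. Put
$$y_j^\psi=\sum_{\omega\text{ active},\,|\omega|<j}f_\omega+\sum_{\omega\text{ active},\,|\omega|=j}m(Q_\omega).$$
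Passing from $y_j^\psi$ to $y_{j+1}^\psi$ replaces each packet of an active word by one of its refinements.

We claim that some outcome satisfies, for all $\xi\in\Xi$ and all $\psi$,
$$\langle m_\xi,z_{j+1}\rangle\le\Gamma\langle m_\xi,Bz_j\rangle+\kappa,\qquad y_{j+1}^\psi\le\Gamma y_j^\psi+B^4\mathbf 1.\tag{3}$$
Apply (5) below with $t=B^2$. For the first inequality take $a=m_\xi$ and use $\sum_{\omega,i,\sigma}m(P_{\omega,i})\le Bz_j$. For the second take each coordinate vector as $a$, and use only the active refinements. By (2), the additive terms in (5) are at most $CB^3\lambda\le\kappa$ and $CB^3\le B^4$, respectively. There are at most $|\Xi|+nB^{KJ}<e^{B^2}$ events, which proves the claim. Fix such an outcome.

Every non-node plan at stage $j+1$ was light, so by (3) its new weight is at most $\Gamma\theta+2\kappa\le T$. This is (I2).

Now let $Q$ refine a packet $P$. We have $\langle m(P),Bz_j\rangle\le BT$ and $\kappa|P|\le T$. By (3), Lemma A.2(ii) and $hb\kappa\le\theta$,
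$$\mathrm{wt}_{j+1}(Q)\le\Gamma\langle m(Q),Bz_j\rangle+2\kappa|Q|\le4\Gamma BT+2T+8BT\le KT/2 .$$
This is (I1).

**Only nodes remain at stage $J$.** Suppose a non-node plan $\xi$ occurs at some stage and is light for the next $i$ transitions. Every occurrence is copied $B$ times in each transition. Afterwards it occurs at least $B^i$ times, so its weight is at least $B^i\|m_\xi\|_2^2\ge B^i/n$. By (I2), $B^i\le nT\le B^{J_0}$, so $i\le J_0$.

A non-node plan that is not light is replaced by plans of lower rank. Along a line of descent, each of the ranks $1,\dots,h$ therefore occupies at most $J_0+1$ stages. There are $J+1>h(J_0+1)$ stages, so no non-node plan reaches stage $J$. Put $f_\omega=m(Q_\omega)$ for $\omega\in\Omega^J$.

**Every selection gives a large connected set.** The vector $y_J^\psi=\sum_{\omega\text{ active}}f_\omega$ is a sum of $B^5$ vectors derived from $\rho_v$. By (D1) and (D2), it has $\ell_1$ norm $B^5k$, and its support $S_\psi$ is connected and contains $v$. Iterating (3) gives $y_J^\psi\le\Gamma^J(B^5m_{\xi_0}+B^4\mathbf 1)$. Summing over $S_\psi$ and using Cauchy–Schwarz,
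$$B^5k\le\Gamma^J\Big(B^5\sqrt{C\lambda|S_\psi|}+B^4|S_\psi|\Big).$$
If $|S_\psi|<k$, then $k>B\lambda$ implies $1\le\Gamma^J(\sqrt{C/B}+1/B)$. This is false for $B\ge B_0$, so $|S_\psi|\ge k$.

**The matrix.** Let $A_j$ have columns $f_\omega$ for $\omega\in\Omega^j$. With $\mathbf 1\in\mathbb R^\Omega$, set
$$A=\sum_{j=0}^JA_j\otimes(\mathbf 1^\top/K)^{\otimes(J-j)}.$$
The matrix $A_j^\top A_j$ is symmetric and nonnegative. Its row $\omega$ sums to at most $\langle m(Q_\omega),z_j\rangle\le KT/2$, so $\|A_j\|^2\le KT/2$. Since $\|\mathbf 1/K\|_2\le1$,
$$\|A\|^2\le(J+1)^2KT/2\le B^{13}\lambda .$$

For covering $u_1,\dots,u_J$, the coefficient of $f_\omega$ in $A(u_1\otimes\dots\otimes u_J)$ is
$$\prod_{l\le|\omega|}u_l(\omega_l)\prod_{l>|\omega|}\frac{\|u_l\|_1}{K},$$
which is either 0 or at least 1. Call $\psi$ *compatible* if $u_l(i,\psi_l(i))>0$ for all $l$ and $i$. Compatible selections exist, and the coefficient is nonzero exactly when $\omega$ is active for one of them. The support is therefore the union of the sets $S_\psi$ over compatible $\psi$. These all contain $v$, so the union is connected and has at least $k$ nodes. The $f_\omega$ are nonnegative integer vectors, so nonzero entries are at least 1.

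Finally, suppose $k\le B\lambda$. Use the same formula for $A$, with $f_\emptyset=\mathbf 1_S$ for any $S\in\mathbb M(G,k)$ and all other $f_\omega=0$. Then $\|A\|^2\le k\le B\lambda$, and the second conclusion is immediate. ∎

**Lemma A.1.** Some call `Build`$(\rho_v,\mathbf 1)$ in Algorithm 2 returns a plan with at most $(2n)^C$ nested plans. This plan and all plans nested in it satisfy $\|m_\xi\|_2^2\le C\lambda_G$ and $\|m_\xi\|_\infty\le C$.

*Proof.* Consider the scale $\nu\in[\lambda_G,2\lambda_G)$. Call $x\in\{0,1\}^V$ *hidden* if $\langle a,x\rangle\le\sqrt\nu$ for every $a$ in the final dictionary $\mathcal D_G$. We prove two claims about each call `Build`$(\alpha,c)$ made at this scale, where $\alpha$ has rank $j$.

1. A returned plan satisfies $\|m_\xi\|_2\le8^j\sqrt\nu$ and $\|m_\xi\|_\infty\le8^j$.
2. If $\alpha$ derives a hidden $x$, the call returns a plan with $\langle c,m_\xi\rangle\le8^j\langle c,x\rangle$.

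Both are immediate for nodes. Let $j\ge1$. In a completed round, $\langle c',y\rangle\le\beta n$ and $c'\ge n(c/g+a/\sqrt\nu+q)$. Together with (D1), this gives
$$\langle c,y\rangle\le\beta g,\qquad\langle a,y\rangle\le\beta\sqrt\nu,\qquad\langle q,y\rangle\le\beta,\qquad\|y\|_2\le n.\tag{4}$$

*Claim 1.* Let $z^t$ be the value of $z$ before round $t$, so that $m_\xi=z^\tau/\tau$. By (4),
$$\|z^{t+1}\|_2^2\le(\|z^t\|_2+\beta\sqrt\nu)^2+n^2 .$$
Induction gives $\|z^t\|_2\le t\beta\sqrt\nu+n\sqrt t$. Hence $\|m_\xi\|_2\le2\beta\sqrt\nu=8^j\sqrt\nu$.

Next put $\Phi_t=\|(z^t-t\beta\mathbf 1)_+\|_2^2$. Then
$$\Phi_{t+1}\le\Phi_t+2\big\langle(z^t-t\beta\mathbf 1)_+,\,y-\beta\mathbf 1\big\rangle+\|y-\beta\mathbf 1\|_2^2\le\Phi_t+2\beta^2n^2,$$
because $\langle q,y\rangle\le\beta$ makes the inner product nonpositive. Thus $\Phi_\tau\le\tau^2\beta^2$, and $\|m_\xi\|_\infty\le2\beta=8^j$.

*Claim 2.* Use induction on $j$. Let $g^*$ be the least power of two with $g^*\ge\max(1,\langle c,x\rangle)$. Then $g^*\le2\|c\|_1$. In any round with $g=g^*$ we have $\langle c',x\rangle\le4n$, since $x$ is hidden and has entries in $\{0,1\}$.

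The vector $x$ is a sum of vectors derived from the states of some rule. Each summand is hidden, by nonnegativity. By induction that rule has weight at most $8^{j-1}\cdot4n=\beta n$. So the call succeeds at some $g\le g^*$, and (4) gives $\langle c,m_\xi\rangle\le\beta g^*$. If $x\ne0$, then $g^*\le2\langle c,x\rangle$, as required. If $x=0$, then $\alpha$ has mass zero and $m_\xi=0$.

To finish, take $S$ attaining the minimum in the definition of $\lambda_G$. Then $\mathbf 1_S$ is hidden, and some root derives it by (D3). Claim 2 shows that the call for this root succeeds. Every nested plan was returned by a call at the same scale, so Claim 1 and the bound on the number of calls apply. ∎

**Lemma A.2 (random refinement).** Let $P$ be a multiset from $\Xi$, and let $z\ge0$ and $\theta>0$. Call $\xi$ light if $\langle m_\xi,z\rangle\le\theta$. There is a random refinement $Q$ of $P$ such that:

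- **(i)** Light plans are never replaced, and every non-node member of $Q$ is light.
- **(ii)** Always, $\langle m(Q),z\rangle\le4\langle m(P),z\rangle$ and $|Q|\le|P|+4hb\langle m(P),z\rangle/\theta$.
- **(iii)** For independent such refinements $Q_i$ of multisets $P_i$, every $a\ge0$ and every $t>0$, with probability at least $1-e^{-t}$,
$$\sum_i\langle a,m(Q_i)\rangle\le\Gamma\sum_i\langle a,m(P_i)\rangle+\Gamma bt\max_{\xi\in\Xi}\langle a,m_\xi\rangle.\tag{5}$$

*Proof.* Start from $Q^0=P$. In each of $h$ rounds, replace every non-node plan that is not light by an independent random option. Ranks decrease, so $Q^h$ satisfies (i).

Each round preserves the mean, so $\mathbb E\,m(Q^l)=m(P)$. The round following $Q^l$ makes at most $\langle m(Q^l),z\rangle/\theta$ replacements, and each adds at most $b$ plans. Two applications of Markov's inequality show that $Q^h$ satisfies (ii) with probability at least $1/2$. Let $Q$ be $Q^h$ conditioned on (ii).

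For (iii), the claim is trivial if $\max_\xi\langle a,m_\xi\rangle=0$. Otherwise rescale $a$ so that this maximum is $1/(\Gamma b)$. For $0\le i<h$, the inner product of $2^ia$ with the total mean of any option lies in $[0,1]$. A random variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Therefore
$$\mathbb E\big[e^{\langle2^ia,\,m(Q^{l+1})\rangle}\mid Q^l\big]\le e^{\langle2^{i+1}a,\,m(Q^l)\rangle}.$$
Iterating gives $F:=\mathbb Ee^{\langle a,m(Q^h)\rangle}\le e^{2^h\langle a,m(P)\rangle}$. The exponential is at least 1, and we conditioned on an event of probability at least $1/2$. So
$$\mathbb Ee^{\langle a,m(Q)\rangle}\le1+2(F-1)\le F^2\le e^{\Gamma\langle a,m(P)\rangle}.$$
Independence and Markov's inequality give (5). ∎

## B Proof of Theorem 3.1

The lower bounds use the first claim of Theorem 2.4.

### B.1 Complete graph

The dictionary $\{e_1,\dots,e_p,\mathbf 1/\sqrt p\}$ has margin $\max(1,s^2/p)$. For the upper bound take $\pi$ uniform. The overlap is hypergeometric with mean $s^2/p$, and (1) applies. ∎

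### B.2 Grid

The grid has $\ell$ columns of $w$ nodes each. Put $\ell'=\min(k,\ell)$. Take the coordinate vectors, the vector $\mathbf 1/\sqrt n$, and the normalized indicators of all blocks of $\ell'$ consecutive columns. Every connected $k$-set lies in such a block, so this dictionary has margin at least $\max(1,k^2/n,k/w)$.

For the upper bound assume $w\ge2$, since otherwise $\Lambda\le k$ suffices. Benjamini, Pemantle and Peres [21, Theorem 1.1] construct an integer process with $|X_{t+1}-X_t|=1$ and
$$\mathbb P(X_{t+j}=x\mid X_0,\dots,X_t)\le Cj^{\eta-1}\qquad\text{for all }t\ge0,\ j\ge1,\ x\in\mathbb Z .$$
Such processes were used for detection lower bounds in [3]. We may take $X_0=0$.

Let $Y_t\in\{0,\dots,w-1\}$ be the distance from $X_t$ to $2(w-1)\mathbb Z$. Among $2j+1$ consecutive integers, at most $2+4j/w$ give the same distance. So, given the past at time $t$, each value of $Y_{t+j}$ has probability at most $Cj^{\eta-1}(1+j/w)$.

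Let $P$ contain the nodes in rows $Y_{t-1}$ and $Y_t$ of column $t$, for $1\le t\le\ell'$. This is a path with $2\ell'$ nodes and a fixed first node. For an independent copy $P'$ we have $|P\cap P'|\le2\sum_tI_t$, where $I_t=\mathbf 1\{|Y_t-Y'_t|\le2\}$. Given $X'$ and $X_0,\dots,X_t$, the expected value of $\sum_{t\le t'\le\ell'}I_{t'}$ is at most
$$\Delta=Cn^\eta(1+\ell'/w).$$
Expanding the $L$-th power over ordered times and conditioning successively gives $\mathbb E(\sum_tI_t)^L\le L!\,\Delta^L$. Hence
$$\mathbb E|P\cap P'|\le2\Delta,\qquad(\mathbb E|P\cap P'|^L)^{1/L}\le2L\Delta .$$

Let $U$ be the union of $r=\lceil k/\ell'\rceil$ independent paths $P_i$. It is connected, and $|U|\ge2k-\sum_{i<j}|P_i\cap P_j|$.

If $r^2\Delta>k/2$, then $\Lambda\le k\le2r^2\Delta$. Otherwise Markov's inequality gives $|U|\ge k$ with probability at least $1/2$. Condition on this event and choose a connected $k$-subset of $U$. Minkowski's inequality gives $\Lambda\le8r^2L\Delta$.

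Finally, $r^2(1+\ell'/w)$ equals $1+k/w$ if $k\le\ell$, and is at most $8k^2/n$ if $k>\ell$. Since $L\le Cn^\eta$, the upper bound follows. ∎

## References

1. F. Chen, B. Zhou, A. Alim, L. Zhao. A generic framework for interesting subspace cluster detection in multi-attributed networks. arXiv:1709.05246, 2017.
2. C. Hegde, P. Indyk, L. Schmidt. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015.
3. E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
4. E. Arias-Castro, E. Candès, A. Durand. Detection of an anomalous cluster in a network. *Ann. Statist.*, 2011.
5. L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.
6. J. Sharpnack, A. Krishnamurthy, A. Singh. Near-optimal anomaly detection in graphs using Lovász extended scan statistic. *NIPS*, 2013.
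7. J. Qian, V. Saligrama. Efficient minimax signal detection on graphs. *NIPS*, 2014.
8. C. Butucea, Y. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.
9. P. Knight, J. Chhor. Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569, 2026.
10. Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.
11. G. Wang, M. Lou, A. Pananjady. Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535, 2023.
12. A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 2018.
13. Y. Luo, A. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
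15. D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
16. N. Albin, P. Poggi-Corradini. Minimal subfamilies and the probabilistic interpretation for modulus on graphs. *J. Anal.*, 2016.
17. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
18. M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms*, 1999.
19. N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.
20. M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
21. I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
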